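# Boltzmann Rationality from Bounded Memory: Minimax Bandit Learners Approach Softmax Between Close Alternatives

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods that infer rewards from behavior usually assume Boltzmann-rational choice. We derive this assumption from regret minimization under a memory constraint. The learner is an arbitrary randomized automaton with $m$ states and no clock. It faces a fixed number $K$ of actions with noisy, finite-valued rewards, and is judged by its long-run regret per round. For Bernoulli rewards, we prove that the minimax regret is $(1+o(1))\,K\,W((K-1)/e)/(4m)$ as $m\to\infty$, where $W$ is the Lambert function. Every learner attaining this value has long-run action frequencies that approach the Boltzmann policy with $\beta=4m/K$, whenever the mean rewards lie within $O(1/\beta)$ of $1/2$. An analogous statement holds at every baseline and for every smooth finite-valued noise model, for learners that are minimax near that baseline. For fixed Bernoulli rewards with arbitrary gaps, we prove a Boltzmann law in the log-odds, to leading order in the exponent, for every learner whose state determines its action and whose regret decays at the optimal exponential rate in $m$. The main tool is a Chernoff-type inequality for random arborescences that holds for all roots at once.

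## 1 Introduction

A system that acts on a person's behalf needs to know more than their favorite option. It also needs to know how much worse the alternatives are. Inverse reinforcement learning (IRL) tries to read this from behavior (Russell, 1998; Ng and Russell, 2000). It usually assumes *Boltzmann rationality*: action $a$ is chosen with probability proportional to $\exp(\beta R(a))$. The frequency of a mistake then measures its cost. When the behavioral model is wrong, the inferred reward can be wrong too (Skalse and Abate, 2023).

Abdel Sadek et al. (2026) exposed this dependence for agents that are still learning. They recover the reward of a learner that converges to a Boltzmann policy, and they show that a no-regret guarantee alone does not permit recovery. They also object that the Boltzmann model does not describe bounded rationality, since following it exactly appears to require exact knowledge of the reward. They leave boundedly rational learners and stochastic rewards open.

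We connect their two learner models through a third: a regret minimizer with finite memory. The learner has $m$ memory states and no clock, and repeatedly chooses among a fixed number $K$ of actions with noisy, finite-valued rewards. Its rules are otherwise arbitrary. We obtain three results as $m\to\infty$.

1. **The price of bounded memory.** We determine the minimax long-run regret, including its leading constant, for every $K$ (Theorem 1).
2. **Optimality forces Boltzmann choice.** Every nearly minimax learner has nearly Boltzmann action frequencies, for rewards within $O(1/\beta)$ of the baseline at which it is minimax (Theorem 2). Gaps of this order are the ones for which a Boltzmann policy is nondegenerate. The parameter $\beta$ is the memory per action, $m/K$, times an explicit constant.
3. **Large gaps are revealed too.** Suppose rewards are Bernoulli, the memory state determines the action, and regret decays at the best exponential rate. Then a Boltzmann law holds in the exponent for every fixed reward vector (Theorem 3). If the memory chain has one closed class, the action counts of one long run recover the normalized reward, with an error that vanishes as $m$ grows (Corollary 2).

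As an example, consider a listener who remembers only a current favorite genre and a degree of attachment to it. Good songs raise the attachment and bad songs occasionally lower it. At zero attachment the listener may switch genres. This listener never estimates a reward. Yet with suitable probabilities the rule is asymptotically minimax, and it produces Boltzmann frequencies. Theorem 2 says that, between close alternatives, any equally good rule produces the same frequencies.

## 2 Related Work

**Learning from a learner.** Jacq et al. (2019) infer rewards from an improving agent, and Chan et al. (2019) study how to assist one. Guo et al. (2022) estimate reward gaps from a known optimistic or elimination algorithm. Petriconi et al. (2026) recover internal gap estimates for a family of randomized algorithms. We assume a resource bound and a performance guarantee, and leave the algorithm unspecified.

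**Foundations of Boltzmann choice.** The rule has axiomatic derivations (Luce, 1959; Pitis, 2026). It also follows from charging the agent for Shannon information (Matějka and McKay, 2015). Our model has no entropy term and no choice axiom. Xu and Yun (2020) and Perepelitsa (2019) compute the choice frequencies of particular short-memory reinforcement rules. Wilson (2014) derives biases of optimal finite-memory inference between two hypotheses.

**Bandits with finite memory.** The subject begins with Robbins (1956). Our learner model is that of Cover and Hellman (1970), who solved the case of two arms with known distributions and an unknown assignment. Lakshmanan and Chandrasekaran (1978) treat further two-armed problems, and we claim no novelty for the minimax value at $K=2$. Liu and Halpern (2020) study a particular automaton with more arms, and Berg et al. (2024) survey finite-memory inference. To our knowledge, neither the minimax constant for $K\ge3$ nor the behavior shared by all optimal learners was known.

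Several of our ingredients are classical. The optimal learner is a version of Tsetlin's (1973) automaton, with the rare transitions of Hellman and Cover (1970). Leighton and Rivest (1986) used the Markov chain tree theorem for memory lower bounds. The first-order part of our Lemma 1 is a nonreversible form of Foster's network theorem (see Tetali, 1994). We are not aware of an earlier exponential version.

## 3 Model and problem setting

**Background and notation.** There are $K\ge2$ actions. A *noise model* is a family $(\nu_v)_{v\in J}$ of distributions on a fixed finite subset of $\mathbb R$, indexed by an open interval $J$. The distribution $\nu_v$ has mean $v$, and each mass $\nu_v(r)$ is positive and twice continuously differentiable in $v$. Under a reward function $R\in J^K$, action $a$ returns an independent draw from $\nu_{R(a)}$. The main example is Bernoulli noise, with $J=(0,1)$.

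The Boltzmann policy is $\pi^\beta(R)(a)\propto\exp(\beta R(a))$. We write $\mathbf 1$ for the all-ones vector and $\mathbf 1_a$ for a coordinate vector. Constants $C$, and those in $O(\cdot)$, may depend on $K$, the noise model, and the parameters $\rho$ and $H$ below. They never depend on $m$ or on the learner.

### 3.1 Modeling the Learner

An *$m$-state learner* $L$ has at most $m$ memory states, an initial distribution, an action rule $\alpha(a\mid j)$ and an update rule $U(i\mid j,a,r)$. In state $j$ it draws $a\sim\alpha(\cdot\mid j)$, observes the reward $r$, and moves to $i\sim U(\cdot\mid j,a,r)$. The rules do not depend on time or on $R$. A coin shared by the two rules adds no generality, because it can be averaged out conditionally on $(j,a)$.

A learner is *pure* if each memory state prescribes a single action. It is *persistent* if exactly one closed class of its memory chain is reachable. Since the masses $\nu_v(r)$ are positive, the possible transitions do not depend on $R$.

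Let $N_T(a)$ count the plays of $a$ in the first $T$ rounds. The long-run frequencies are
$$p_R(a):=\lim_{T\to\infty}\mathbb E[N_T(a)]/T .$$
For a persistent learner, $N_T(a)/T\to p_R(a)$ almost surely.

### 3.2 Evaluation Measures

**Learner.** The long-run regret per round is
$$\mathrm{Reg}(L,R):=\sum_a p_R(a)\big(\max_bR(b)-R(a)\big).$$
Its supremum over all $R$ is $\mathrm{Reg}(L)$. For a baseline $\rho\in J$, its supremum over the window $\|R-\rho\mathbf 1\|_\infty\le m^{-1/2}$ is $\mathrm{Reg}_\rho(L)$.

**Predictor.** The predictor sees only actions and outputs estimates $R_1,R_2,\dots$ of the true reward $R^*$. Following Abdel Sadek et al. (2026), we give it the normalization $\sigma=\sum_aR^*(a)$ and score it by $D_{\ell_\infty}(R^*,R_{1:T})=\sum_{t\le T}\|R_t-R^*\|_\infty$.

## 4 Theoretical Results

| Learner | Optimality assumed | Rewards | Forced behavior |
|---|---|---|---|
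| Any | Minimax near $\rho$ | Within $O(1/\beta)$ of $\rho$ | Boltzmann (Thm. 2) |
| Any, in a deterministic tree | Minimax near $\rho$ | At leaves, within $O(1/\beta)$ of $\rho$ | Maximum-entropy policy (Cor. 1) |
| Pure | Best regret exponent | Any Bernoulli | Boltzmann in log-odds, in the exponent (Thm. 3) |
| Any | Minimax only | Bernoulli, fixed gaps | Boltzmann exponents can fail (App. B) |

*Table 1: What optimal use of memory implies as $m\to\infty$.*

The constants are as follows. Let $\omega=W((K-1)/e)$, the positive solution of $\omega e^{\omega}=(K-1)/e$. Let $\psi(r)=\partial_v\log\nu_v(r)|_{v=\rho}$ be the score at the baseline. It has mean zero and is not identically zero, so $x:=\max_r\psi(r)$ and $y:=-\min_r\psi(r)$ are positive. Define
$$\kappa:=\max\Big\{x+y,\ \frac{Kx}{K-1},\ \frac{Ky}{K-1}\Big\},\qquad \beta:=\frac{\kappa\,m}{K}.$$
For Bernoulli noise and $\rho\in[1/K,1-1/K]$, we have $\kappa=1/(\rho(1-\rho))$.

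### 4.1 Minimizing the *worst-case regret*

#### Stateless case

**Theorem 1 (the price of bounded memory).** *For every noise model and baseline $\rho$, the infimum over $m$-state learners satisfies*
$$\inf_L\mathrm{Reg}_\rho(L)=\frac{\omega+O(m^{-1/2})}{\beta}.$$
*For Bernoulli noise,*
$$\inf_L\mathrm{Reg}(L)=\frac{K}{4m}\big(\omega+O(m^{-1/2})\big).$$
[Proof: A.3 and A.4]

The following pure, persistent learner attains the second value. It also attains the first for Bernoulli noise at every $\rho\in[1/K,1-1/K]$.

**Definition 1 (ladder learner).** Let $n=\lfloor m/K\rfloor\ge2$ and $\varepsilon=m^{-6}$. The states are pairs $(a,h)$ with $0\le h<n$. In state $(a,h)$ the learner plays $a$ and tosses a fair coin.

- On heads, it increases $h$ after a reward of 1, and decreases $h$ with probability $\varepsilon$ after a reward of 0, whenever the move stays in range.
- On tails, if $h=0$ it moves to $(b,0)$ for a uniformly random action $b$.

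In all other cases the state is unchanged.

Detailed balance gives
$$p_R(a)\propto\sum_{h=0}^{n-1}(\varphi_a/\varepsilon)^h,\qquad \varphi_a=\frac{R(a)}{1-R(a)}.\tag{1}$$
For fixed $R$ the last term dominates, so the ladder is Boltzmann in the log-odds. Our main result is a converse.

**Theorem 2 (optimality forces Boltzmann choice).** *Fix a noise model, a baseline $\rho$ and $H>0$. Suppose that an $m$-state learner satisfies $\mathrm{Reg}_\rho(L)\le(\omega+\eta)/\beta$ for some $\eta\ge0$. Then, for every $R\in J^K$ with $\|R-\rho\mathbf 1\|_\infty\le H/\beta$,*
$$\|p_R-\pi^\beta(R)\|_\infty\le C\,\big(\eta+m^{-1/2}\big)^{1/2}.$$
*For Bernoulli noise this applies, with $\rho=1/2$ and $\beta=4m/K$, to every learner with $\mathrm{Reg}(L)\le(\omega+\eta)K/(4m)$.* [Proof: A.3]

**Discussion.** The hypothesis bounds one number, and the conclusion determines a whole choice rule. Indeed, the proof uses the regret bound only on instances where all inferior actions are tied. It still determines how the learner divides its time among inferior actions of different value.

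The reason is convexity. Action frequencies are ratios of sums over spanning trees of the memory graph, and the logarithms of these sums are essentially convex in the reward. A tree has at most $m-1$ edges, which limits their slopes. For Bernoulli noise at $\rho=1/2$, this count alone is too weak by a factor $K/2$, because it lets every action use the entire memory. Lemma 1 shows that the trees for all actions share one budget of $2(m-1)$ edges. An optimal learner must exhaust the budget, and this forces the convex functions to be nearly affine in the reward differences.

#### Stateful case

Consider a deterministic decision tree with $K$ leaves. In each episode the learner walks from the root to a leaf. It sees the current node and may update its memory at every step. It receives a noisy reward at the leaf and then returns to the root. Regret is measured per episode.

**Corollary 1.** *Theorems 1 and 2 hold in this setting, with leaves as actions. Under the hypotheses of Theorem 2, and for $\eta+m^{-1/2}$ sufficiently small, the long-run conditional frequency of moving from node $s$ to its child $s'$ is within $C(\eta+m^{-1/2})^{1/2}$ of*
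$$\exp\big(\beta(V(s')-V(s))\big),\qquad V(s):=\frac1\beta\log\sum_{\text{leaves }a\text{ under }s}e^{\beta R(a)} .$$
[Proof: A.6]

This is the maximum-entropy policy of Ziebart et al. (2008). It generally differs from the Boltzmann policy of the optimal $Q$-function. In this setting, bounded memory therefore selects one of the two standard sequential models.

### 4.2 Minimizing the *regret on fixed rewards*

In this subsection the noise is Bernoulli, and $\theta_a=\operatorname{logit}R(a)=\log\frac{R(a)}{1-R(a)}$. For $\rho\in(0,1)$ and $d>0$, let $R^a$ be the reward with log-odds $(\operatorname{logit}\rho)\mathbf 1+d\,\mathbf 1_a$. Let $\mathcal R(\rho,d)$ be the set of rewards whose log-odds lie in the convex hull of these $K$ vectors. Every $R\in(0,1)^K$ belongs to such a set: take $\rho<\min_aR(a)$ and $d=\sum_a(\theta_a-\operatorname{logit}\rho)$.

The *regret exponent* of a sequence of $m$-state learners $L_m$ is
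$$\mathcal E(\rho,d):=\liminf_{m\to\infty}\ -\frac Km\log\max_a\mathrm{Reg}(L_m,R^a).$$
By (1), the ladder has $\mathcal E(\rho,d)=d$ for all $\rho$ and $d$.

**Theorem 3 (fixed rewards).** *Assume one of the following.*

1. *The learners are pure. Set $\xi=0$.*
2. *The learners are arbitrary, $\rho\in[1/K,1-1/K]$ and $d\le1$. Set $\xi=d^{3/2}$.*

*Then $\mathcal E(\rho,d)\le d+C\xi$. If $\mathcal E(\rho,d)>0$, then for all $R\in\mathcal R(\rho,d)$ and all actions $a,b$,*
$$\limsup_{m\to\infty}\Big|\frac Km\log\frac{p_R(a)}{p_R(b)}-(\theta_a-\theta_b)\Big|\le C\big((d-\mathcal E(\rho,d))_++\xi\big).$$
[Proof: A.5]

**Discussion.** Call a sequence of pure learners *rate-optimal* if $\mathcal E(\rho,d)=d$ for all $\rho,d$. Such a sequence obeys the Boltzmann law in the exponent at every reward vector. This includes actions so poor that they contribute a negligible share of the regret.

### 4.3 Minimizing the *$\ell_\infty$ prediction error*

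We use the averaging strategy of Abdel Sadek et al. (2026), with counts increased by one, and its log-odds version:
$$R_t(a)=c_t+\frac1\beta\log(1+N_{t-1}(a)),\qquad \operatorname{logit}R'_t(a)=c'_t+\frac Km\log(1+N_{t-1}(a)).$$
The constants $c_t$ and $c_t'$ make each estimate sum to $\sigma$.

**Corollary 2.** *For persistent learners, the following hold almost surely.*

1. *If $L$ and $R^*$ satisfy the hypotheses of Theorem 2 and $\eta+m^{-1/2}$ is sufficiently small, then*
$$\lim_{T\to\infty}\tfrac1TD_{\ell_\infty}(R^*,R_{1:T})\le C(\eta+m^{-1/2})^{1/2}/\beta .$$
2. *If the noise is Bernoulli and $(L_m)$ is pure and rate-optimal, then for every $R^*\in(0,1)^K$,*
$$\lim_{m\to\infty}\lim_{T\to\infty}\tfrac1TD_{\ell_\infty}(R^*,R'_{1:T})=0 .$$

[Proof: A.6]

These predictors use the memory size but not the learner's rules. Without the memory size, the same counts give the reward differences (or log-odds differences) up to a common positive factor.

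## 5 Conclusion

In repeated choice with noisy, finite-valued rewards, Boltzmann behavior between close alternatives follows from minimax use of a large finite memory. The learner needs no estimate of the reward, and its rationality parameter measures its memory per action. This gives a setting in which a regret guarantee alone justifies reading cardinal preferences from action frequencies.

**Choices of learner models and evaluation measures.** Our criterion is the classical long-run average, and $K$ is fixed as $m$ grows. Optimal learners may mix very slowly, so we give no convergence rate in $T$. Appendix B shows that no uniform rate exists under these assumptions. It also shows that minimax optimality alone cannot give the conclusion of Theorem 3.

**Future work.** We do not know whether the term $d^{3/2}$ in Theorem 3 can be removed for learners that are not pure. Our stateful result covers only deterministic trees with terminal rewards. In general MDPs, different policies share information, and the optimal division of memory is open.

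## Appendix A. Proofs for Main Results

### A.1 An inequality for random arborescences

In a weighted directed multigraph, an *arborescence* with root $o$ is a spanning tree whose edges all point toward $o$. Its weight is the product of its edge weights $w_e$. For an edge $e$ from $j$ to $i$, put $b_e=\mathbf 1_j-\mathbf 1_i$. The Laplacian is $\mathsf L=\sum_ew_e\mathbf 1_{\mathrm{tail}(e)}b_e^\top$. We use two classical results.

- **Matrix-tree theorem** (Tutte, 1948). The total weight of the arborescences with root $o$ is the determinant of $\mathsf L$ with row and column $o$ deleted.
- **Markov chain tree theorem** (see Leighton and Rivest, 1986). In an irreducible finite chain with transition probabilities as weights, the stationary probability of $o$ is proportional to that total weight.

**Lemma 1.** *Consider a strongly connected, loopless directed multigraph with $m$ vertices and positive weights. There are numbers $\ell_e\ge0$ with $\sum_e\ell_e=2(m-1)$ such that the following holds. For every root $o$ and all $t_e\ge0$, an arborescence $\tau$ with root $o$, drawn with probability proportional to its weight, satisfies*
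$$\mathbb E\prod_{e\in\tau}(1+t_e)\le\exp\Big(\sum_e\ell_et_e+2(m-1)\|t\|_\infty^2\Big).$$

*Proof.* The case $m=1$ is trivial. Scaling all edges out of one vertex by a common factor does not change the law of $\tau$. Scale by the stationary law of the continuous-time chain with rates $w_e$. The graph is now *balanced*: in-weight equals out-weight at every vertex. Hence
$$S:=\mathsf L+\mathsf L^\top=\sum_ew_eb_eb_e^\top .$$

For each edge $e$, add two edges of weight $t_ew_e$, one parallel to $e$ and one opposite to it. The new graph is balanced and has Laplacian $\mathsf L+D$, where $D=\sum_et_ew_eb_eb_e^\top$. Its arborescences with root $o$ that avoid the added opposite edges have total weight $\sum_\tau\prod_{e\in\tau}w_e(1+t_e)$. By the matrix-tree theorem,
$$\mathbb E\prod_{e\in\tau}(1+t_e)\le\frac{\det(\mathsf L+D)}{\det\mathsf L},$$
with row and column $o$ deleted.

A balanced Laplacian has zero row and column sums, so all its cofactors agree. We may therefore delete one fixed coordinate instead, the same for every $o$. From now on all vectors and matrices omit this coordinate. Then $S$ is positive definite, and we set
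$$\ell_e:=2w_e\,b_e^\top S^{-1}b_e,\qquad\text{so that}\qquad\sum_e\ell_e=2\operatorname{tr}(S^{-1}S)=2(m-1).$$

Write $S^{-1/2}\mathsf LS^{-1/2}=\frac12(I+N)$ with $N$ skew-symmetric. The matrix $Q=(I+N)^{-1}$ has operator norm at most 1. The ratio of determinants equals $\det(I+X)$, where $X=2QS^{-1/2}DS^{-1/2}$. Since $0\preceq D\preceq\|t\|_\infty S$, every eigenvalue $\mu$ of $X$ satisfies $|\mu|\le2\|t\|_\infty$. Also,
$$\operatorname{tr}X=2\sum_et_ew_e\,(S^{-1/2}b_e)^\top Q\,(S^{-1/2}b_e)\le\sum_e\ell_et_e .$$
Finally, $|1+\mu|^2=1+2\operatorname{Re}\mu+|\mu|^2$ gives $|1+\mu|\le\exp(\operatorname{Re}\mu+|\mu|^2/2)$. Multiplying over the $m-1$ eigenvalues proves the lemma. ∎

### A.2 From memory to convex functions

**Reduction to irreducible learners.** Given a learner, reset its memory to the initial distribution with probability $\varepsilon$ after each round, and discard unreachable states. The result is irreducible, has at most $m$ states, and is pure if the original was. Its stationary law is the Abel mean of the original memory distributions. For each $R$, its frequencies therefore converge to $p_R$ as $\varepsilon\to0$.

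For $z\in\mathbb R^K$, define the contrasts
$$c_b(z):=z_b-\frac1{K-1}\sum_{a\ne b}z_a,\qquad\text{which satisfy}\quad\sum_bc_b(z)=0.$$

Take an irreducible learner that plays every action with positive probability. Whenever $i\neq j$ and $k_e:=\alpha(a\mid j)U(i\mid j,a,r)>0$, draw an edge $e$ from $j$ to $i$ with label $(a_e,r_e)=(a,r)$. Under $R$, give it weight $k_e\nu_{R(a_e)}(r_e)$.

Draw an arborescence $\tau$, with any root, in proportion to its weight under $\rho\mathbf 1$. Then draw $A\sim\alpha(\cdot\mid\text{root of }\tau)$. The Markov chain tree theorem gives
$$p_R(a)\propto\mathbb E\big[\Lambda_R\,\mathbb 1\{A=a\}\big],\qquad\Lambda_R:=\prod_{e\in\tau}\frac{\nu_{R(a_e)}(r_e)}{\nu_\rho(r_e)}.\tag{2}$$
Define
$$\zeta_e:=\psi(r_e)\mathbf 1_{a_e},\qquad Z:=\frac1\beta\sum_{e\in\tau}\zeta_e,\qquad F_b(u):=\log\mathbb E\big[e^{\langle Z,u\rangle}\mathbb 1\{A=b\}\big].$$
Since $\kappa\ge\max(x,y)$, we have $\|Z\|_1\le K$. Let $\mathbb P_{b,u}$ be the conditional law given $A=b$, tilted by $e^{\langle Z,u\rangle}$. The gradient and Hessian of $F_b$ are the mean and covariance of $Z$ under $\mathbb P_{b,u}$. In particular, $F_b$ is convex.

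For bounded $u$, large $m$ and $R=\rho\mathbf 1+u/\beta$, Taylor expansion gives $\log\Lambda_R=\langle Z,u\rangle+O(1/m)$. Thus
$$\log\frac{p_R(a)}{p_R(b)}=F_a(u)-F_b(u)+O(1/m).\tag{3}$$

**Lemma 2 (shared memory budget).** *There are numbers $q_1,\dots,q_K$ with $\sum_bq_b\le K$ such that, for all $b$ and all $\|u\|_\infty\le m$,*
$$c_b(\nabla F_b(u))\le q_b+C\sqrt{\|u\|_\infty/m}.$$

*Proof.* We first find $\lambda\in\mathbb R$ such that every edge satisfies
$$\sum_b|c_b(\zeta_e)-\lambda|\le\kappa.\tag{4}$$
With $k=K-1$, the left side equals $|\psi(r_e)-\lambda|+|\psi(r_e)+k\lambda|$. This is convex in the score, so it suffices to check the scores $x$ and $-y$.

- If $x\ge ky$, take $\lambda=-x/k$. Both values equal $Kx/k$.
- If $y\ge kx$, take $\lambda=y/k$. Both values equal $Ky/k$.
- Otherwise $k\ge2$. Take $\lambda=(y-x)/(k-1)$. Both values equal $\frac{kx-y}{k-1}+\frac{ky-x}{k-1}=x+y$.

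This proves (4). Put $g_{b,e}=(c_b(\zeta_e)-\lambda)_+$. The contrasts sum to zero, so (4) gives $\sum_bg_{b,e}\le(\kappa-K\lambda)/2$.

Let $m'\le m$ be the number of states, and take $\ell_e$ from Lemma 1 for the weights under $\rho\mathbf 1$. Define
$$\beta q_b:=(m'-1)\lambda+\sum_e\ell_eg_{b,e}.$$
Then $\beta\sum_bq_b\le(m'-1)K\lambda+(m'-1)(\kappa-K\lambda)\le m\kappa=K\beta$, as required.

Let $Y=\sum_{e\in\tau}g_{b,e}-\sum_e\ell_eg_{b,e}$. Since $\tau$ has $m'-1$ edges,
$$c_b(Z)\le q_b+Y/\beta .$$
For $0<s\le1$, apply Lemma 1 with $t_e=e^{sg_{b,e}}-1\le sg_{b,e}+Cs^2$. Conditionally on any root, we get $\mathbb Ee^{sY}\le e^{Cms^2}$. The same bound holds under $\mathbb P_{b,0}$, which is a mixture over roots.

The density of $\mathbb P_{b,u}$ with respect to $\mathbb P_{b,0}$ is at most $e^{2K\|u\|_\infty}$. By Jensen's inequality,
$$s\,\mathbb E_{b,u}Y\le\log\mathbb E_{b,u}e^{sY}\le2K\|u\|_\infty+Cms^2 .$$
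Take $s=\sqrt{\|u\|_\infty/m}$ and divide by $s\beta$. The case $u=0$ follows by continuity. ∎

In the next lemma, $\operatorname{avg}$ denotes the average over ordered pairs $a\ne b$.

**Lemma 3.** *Let $f_1,\dots,f_K$ be differentiable convex functions on $\mathbb R^K$, and let $u^a=v\mathbf 1+\delta\mathbf 1_a$ with $\delta>0$. Define*
$$M_{ab}=f_a(u^a)-f_b(u^a),\qquad B_{ab}=f_b(u^a)-f_b(u^b)-\langle\nabla f_b(u^b),u^a-u^b\rangle\ge0 .$$
*Let $u=\sum_a\gamma_au^a$ with $\sum_a\gamma_a=1$. Then:*

1. $\operatorname{avg}(M_{ab}+B_{ab})=\frac\delta K\sum_bc_b(\nabla f_b(u^b))$.
2. $\sum_a\gamma_af_b(u^a)=c+u_b+\sum_{a\ne b}\gamma_a(\delta-M_{ab})$, *where $c$ does not depend on $b$.*
3. *If $\gamma\ge0$, then* $0\le\sum_a\gamma_af_b(u^a)-f_b(u)\le\max_aB_{ab}$.

*Proof.* We have $M_{ab}+B_{ab}=f_a(u^a)-f_b(u^b)+\delta(\partial_bf_b-\partial_af_b)(u^b)$. The first two terms cancel on averaging, which gives part 1. For part 2, substitute $f_b(u^a)=f_a(u^a)-M_{ab}$ and use $u_b=v+\delta\gamma_b$. In part 3, the left inequality is convexity. The right one follows by bounding $f_b(u)$ below by its tangent plane at $u^b$. ∎

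### A.3 Proof of Theorem 2 and the lower bounds in Theorem 1

Fix $R$ as in Theorem 2. Let $u=\beta(R-\rho\mathbf 1)$, and let $\bar u$ be the average of its coordinates. Put $\delta=1+\omega$, so that $(K-1)e^{-\delta}=\omega$. Define the test instances
$$u^a=(\bar u-\delta/K)\mathbf 1+\delta\mathbf 1_a,\qquad R^a=\rho\mathbf 1+u^a/\beta .$$
By enlarging $C$ we may assume that $m$ is large. Then every $R^a$ lies in the window that defines $\mathrm{Reg}_\rho$.

Define $\eta_0\ge-\omega$ by $\max_a\beta\,\mathrm{Reg}(L,R^a)=\omega+\eta_0$, and let $\chi=((\eta_0)_++m^{-1/2})^{1/2}$. We show that every $m$-state learner satisfies
$$\eta_0\ge-Cm^{-1/2}\qquad\text{and}\qquad\|p_R-\pi^\beta(R)\|_\infty\le C\chi.\tag{5}$$
The second claim gives Theorem 2. The first gives both lower bounds in Theorem 1, since $\mathrm{Reg}(L)\ge\mathrm{Reg}_{1/2}(L)$ for Bernoulli noise.

Both claims pass to limits of the frequencies at $R,R^1,\dots,R^K$. By A.2, we may assume that $L$ is irreducible. Both claims are trivial for $\eta_0>1/2$, so assume $\eta_0\le1/2$.

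**Step 1: low regret requires large margins.** Since $\beta\,\mathrm{Reg}(L,R^a)=\delta(1-p_{R^a}(a))$, we have $p_{R^a}(a)\ge(1-\eta_0)/\delta>0$. Every action is therefore played, and the functions $F_b$ are defined. Moreover,
$$\sum_{b\ne a}\frac{p_{R^a}(b)}{p_{R^a}(a)}\le\frac{\omega+\eta_0}{1-\eta_0}=\omega(1+\eta_1),\qquad\eta_1:=\frac{\delta\eta_0}{\omega(1-\eta_0)} .$$
Use the notation of Lemma 3 with $f_b=F_b$. By (3) and $(K-1)e^{-\delta}=\omega$,
$$\operatorname{avg}e^{\delta-M_{ab}}\le1+\eta_1+O(1/m).\tag{6}$$

**Step 2: memory limits the margins.** Lemma 2 and part 1 of Lemma 3 give $\operatorname{avg}(M_{ab}+B_{ab})\le\delta+Cm^{-1/2}$. Adding this to (6),
$$\operatorname{avg}\Big[\big(e^{\delta-M_{ab}}-1-(\delta-M_{ab})\big)+B_{ab}\Big]\le\eta_1+Cm^{-1/2}.\tag{7}$$
Both summands on the left are nonnegative, so $\eta_1\ge-Cm^{-1/2}$. If $\eta_0<0$, then $1-\eta_0\le\delta$ gives $\eta_1\le\eta_0/\omega$. This proves the first claim in (5).

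The right side of (7) is at most $C\chi^2$. Also, $e^z-1-z$ is at least a constant multiple of $\min(z^2,|z|)$. Hence, for all $a\ne b$,
$$|M_{ab}-\delta|\le C\chi,\qquad B_{ab}\le C\chi^2.\tag{8}$$

**Step 3: the functions are nearly affine.** The convex set
$$\Omega=\Big\{z\in\mathbb R^K:\ \tfrac1K\textstyle\sum_az_a=\bar u,\ \|z\|_\infty\le H+\delta\Big\}$$
contains $u$ and every $u^a$. By Taylor's formula,
$$B_{ab}=\delta^2\int_0^1(1-s)\operatorname{Var}_{b,\,u^b+s(u^a-u^b)}(Z_a-Z_b)\,ds .$$
Because $\|Z\|_1\le K$, the laws $\mathbb P_{b,z}$ for $z\in\Omega$ have densities at most $C$ with respect to one another. Variances under these laws therefore agree up to a factor $C$. By (8), $\operatorname{Var}_{b,z}(Z_a-Z_b)\le C\chi^2$ for all $z\in\Omega$.

The vectors $\mathbf 1_a-\mathbf 1_b$ span the directions of $\Omega$. So the Hessian of $F_b$ along $\Omega$ is $O(\chi^2)$, and $F_b$ is within $O(\chi^2)$ of an affine function on $\Omega$.

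**Step 4: identifying the affine functions.** We have $u=\sum_a\gamma_au^a$ with $\gamma_a=1/K+(u_a-\bar u)/\delta$. These coefficients are bounded and sum to one. Step 3, part 2 of Lemma 3 and (8) give
$$F_b(u)=\sum_a\gamma_aF_b(u^a)+O(\chi^2)=c+u_b+O(\chi).$$
By (3), $\log(p_R(a)/p_R(b))=\beta(R(a)-R(b))+O(\chi)$. This proves the second claim in (5). ∎

### A.4 Proof of the upper bounds in Theorem 1

We may assume that $m$ is large. Let $a$ be a best action, and let $\Delta_b=R(a)-R(b)$, which is at most 1 in the cases considered. Suppose that $p_R(b)\le p_R(a)e^{-\beta'\Delta_b}+\iota$ for all $b\neq a$, where $\beta'>0$ and $\iota\ge0$. Since $\max_z(z-\omega)e^{-z}=e^{-1-\omega}=\omega/(K-1)$,
$$\mathrm{Reg}(L,R)-\frac\omega{\beta'}\le-\frac{\omega\,p_R(a)}{\beta'}+\sum_{b\ne a}p_R(b)\Big(\Delta_b-\frac\omega{\beta'}\Big)_+\le K\iota.\tag{9}$$

**Bernoulli noise.** Take the ladder. If $R(a)<\sqrt\varepsilon$, the regret is at most $\sqrt\varepsilon=m^{-3}$. Otherwise $\varphi_a/\varepsilon\ge\varepsilon^{-1/2}$, and (1) gives
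$$\frac{p_R(b)}{p_R(a)}\le\Big(\frac{\varphi_b}{\varphi_a}\Big)^{n-1}+n\sqrt\varepsilon .$$
The logit has derivative at least 4, so (9) applies with $\beta'=4(n-1)$ and $\iota=m^{-2}$. Hence $\mathrm{Reg}(L)\le(\omega+O(1/m))K/(4m)$. On the window around $\rho$, the factor 4 improves to $1/(\rho(1-\rho))-O(m^{-1/2})$.

**General noise and baseline.** Let $r^+$ and $r^-$ be outcomes with scores $x$ and $-y$. Keep the states of the ladder and its rule on tails, and treat $\varepsilon$ as a free parameter. In state $(a,h)$, choose the action and the move on heads as follows.

- If $\kappa=x+y$, play $a$. Climb on $r^+$, and descend with probability $\varepsilon$ on $r^-$. Put $\varphi_a=\nu_{R(a)}(r^+)/\nu_{R(a)}(r^-)$.
- If $\kappa=Kx/(K-1)$, play a uniformly random other action with probability $\varepsilon$, and $a$ otherwise. Climb when $a$ returns $r^+$, and descend when another action returns $r^+$. Put $\varphi_a=\nu_{R(a)}(r^+)/\sum_{b\ne a}\nu_{R(b)}(r^+)$.
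- If $\kappa=Ky/(K-1)$, choose actions as in the second case. Climb when another action returns $r^-$, and descend with probability $\varepsilon^2$ when $a$ returns $r^-$. Put $\varphi_a=\sum_{b\ne a}\nu_{R(b)}(r^-)/\nu_{R(a)}(r^-)$.

In each case, the ratio of the climbing and descending probabilities is $\varphi_a$ times a factor that depends only on $\varepsilon$ and diverges as $\varepsilon\to0$. By detailed balance, $p_R(a)\to\varphi_a^{n-1}/\sum_b\varphi_b^{n-1}$ uniformly on the window. There, the mean value theorem gives
$$\log\varphi_a-\log\varphi_b=\big(\kappa+O(m^{-1/2})\big)(R(a)-R(b)).$$
So (9) applies with $\beta'=\beta(1-O(m^{-1/2}))$ and with $\iota$ arbitrarily small. ∎

### A.5 Proof of Theorem 3

Write $\mathcal E=\mathcal E(\rho,d)$. There is nothing to prove unless $\mathcal E>0$. In that case $p_{R^a}(a)\to1$, so for large $m$ all frequencies are positive under every reward.

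Fix $R\in\mathcal R(\rho,d)$. By A.2, we can make each $L_m$ irreducible while changing its frequencies at $R,R^1,\dots,R^K$ by factors tending to 1. This affects neither the hypothesis nor the conclusion.

Let $\theta^a$ be the log-odds of $R^a$. We construct convex functions $f_b$, depending on $m$, such that on $\mathcal R(\rho,d)$
$$\frac Km\log\frac{p_R(a)}{p_R(b)}=f_a(\theta)-f_b(\theta)+O(\xi)+o(1),\tag{10}$$
and such that
$$\frac dK\sum_bc_b(\nabla f_b(\theta^b))\le d+C\xi.\tag{11}$$

**Pure learners.** Let $m_a$ be the number of states that prescribe $a$. Let $n_a(\tau)\in[0,m_a]$ count the edges of $\tau$ with label $(a,1)$. An arborescence whose root prescribes $b$ has weight
$$\frac{\prod_a(1-R(a))^{m_a}}{1-R(b)}\;e^{\langle n(\tau),\theta\rangle}\prod_{e\in\tau}k_e .$$
Set $f_b(\theta)=\frac Km\log\sum_\tau e^{\langle n(\tau),\theta\rangle}\prod_{e\in\tau}k_e$, where the sum is over these arborescences. The Markov chain tree theorem gives (10). Since $0\le\partial_af_b\le Km_a/m$, we have $c_b(\nabla f_b)\le Km_b/m$, which gives (11).

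**Arbitrary learners.** Here $\beta\rho(1-\rho)=m/K$. Put $z=\theta-(\operatorname{logit}\rho)\mathbf 1$, so that $\|z\|_\infty\le d$. Then
$$\log\frac{R(a)}\rho=(1-\rho)z_a+O(d^2),\qquad\log\frac{1-R(a)}{1-\rho}=-\rho z_a+O(d^2).$$
Hence $\log\Lambda_R=\frac mK\langle Z,z\rangle+O(md^2)$. Set $f_b(\theta)=\frac KmF_b(mz/K)$. Equation (2) gives (10), because $d^2\le\xi$. Lemma 2 gives $c_b(\nabla f_b(\theta^b))\le q_b+C\sqrt d$, and (11) follows.

**Conclusion.** Apply Lemma 3 to the points $\theta^a$, with $\delta=d$. The regret at $R^a$ is a fixed multiple of $\sum_{b\ne a}p_{R^a}(b)$. So (10) gives $\liminf_mM_{ab}\ge\mathcal E-C\xi$ for all $a\ne b$. By (11), $\operatorname{avg}(M_{ab}+B_{ab})\le d+C\xi$. Since $B_{ab}\ge0$, these bounds imply $\mathcal E\le d+C\xi$ and
$$\limsup_m\big(|M_{ab}-d|+B_{ab}\big)\le C\big((d-\mathcal E)_++\xi\big).$$
The vector $\theta$ is a convex combination of the $\theta^a$. Parts 2 and 3 of Lemma 3 therefore give
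$$f_b(\theta)=c+\theta_b+O\big((d-\mathcal E)_++\xi\big)+o(1).$$
Substituting into (10) completes the proof. ∎

### A.6 Proofs of Corollaries 1 and 2

*Corollary 1.* Given the memory at the root, the joint law of the leaf and of the memory on arrival does not depend on $R$. Observed at the start of each episode, a learner in the tree is therefore an $m$-state learner with leaves as actions. Conversely, any such learner can be run in the tree, by sampling its leaf one edge at a time and updating only after the reward. So Theorems 1 and 2 apply.

Under $\pi^\beta(R)$, node $s$ is visited with probability $e^{\beta(V(s)-V(\mathrm{root}))}\ge e^{-2H}/K$. Dividing the visit frequency of $s'$ by that of $s$ proves the last claim. ∎

*Corollary 2.* By persistence, $N_t(a)/t\to p_{R^*}(a)$ almost surely. These limits are positive in part 1, and in part 2 for large $m$. The estimates therefore converge, and the average error converges to the error of their limit.

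In part 1, $\pi^\beta(R^*)(a)\ge e^{-2H}/K$. Theorem 2 then gives $\log p_{R^*}(a)=c+\beta R^*(a)+O((\eta+m^{-1/2})^{1/2})$, and the normalization removes $c$.

In part 2, let $\theta'$ and $\theta^*$ be the log-odds of the limiting estimate and of $R^*$. By Theorem 3, the coordinates of $\theta'-\theta^*$ differ from one another by $o(1)$ as $m\to\infty$. Both rewards sum to $\sigma$, so these coordinates cannot all be positive or all be negative. Hence $\theta'\to\theta^*$. ∎

## Appendix B. Robustness of the Model

**Unknown noise.** Suppose the learner must handle all reward distributions on $[0,1]$ with means in $(0,1)$. The global minimax value in Theorem 1 is unchanged. The lower bound holds because Bernoulli rewards are included. For the upper bound, the ladder replaces each reward $r$ by a coin with bias $r$. Theorem 2 continues to describe every nearly minimax learner on the Bernoulli instances near $1/2$.

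**Minimax optimality does not control fixed gaps.** Modify the ladder so that, with probability $m^{-2}$, it plays a uniformly random action and leaves its memory unchanged. Its regret rises by at most $m^{-2}$, so it remains asymptotically minimax. For a fixed $R$ with a unique best action, every other action now has frequency $(1+o(1))/(Km^2)$, whatever its reward. This is why Theorem 3 needs a criterion stated in exponents.

**No uniform rate in $T$.** Let a learner apply its update with probability $\varepsilon$ and otherwise keep its state. This leaves $p_R$ unchanged for every $R$, and it preserves purity and persistence. However, with probability at least $1-\varepsilon T$ it makes no update in the first $T$ rounds, and its actions then carry no information about $R$. A finite-time version of Corollary 2 therefore requires an assumption on how fast the learner mixes.
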